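# Recalibration Is as Hard as Inference: Label Ranking and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can always be calibrated after training, cheaply and with negligible loss of accuracy. Whether the same holds for a model that predicts a distribution over rankings has been open. We answer this question for every structured outcome space: accuracy-preserving recalibration has polynomial-size circuits if and only if maximum a posteriori (MAP) inference does. Rankwise top-k calibration is therefore tractable, while sub-k calibration is not, unless NP ⊆ P/poly. For rankings, the failure can be complete. Under the same assumption, there are tasks on which a Plackett–Luce model is nearly perfect, yet every efficient model with small constant calibration error on each pair is barely better than a coin flip. Averaging the error over sub-rankings removes this obstruction. We recalibrate to average squared error $\varepsilon$ in time $2^{\tilde O(1/\varepsilon)}\mathrm{poly}(m)$, with a sample size independent of the number $m$ of items. The exponent is optimal up to logarithmic factors under the non-uniform exponential time hypothesis.

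## 1 Introduction

In probabilistic label ranking (ProLR), a model maps a context to a distribution over the orderings of $m$ items. Thies et al. (2026) recently defined what it means for such a model to be calibrated on full rankings, on sub-rankings of size $k$, and on the top $k$ positions. They found common learners to be miscalibrated and named the design of calibration methods as the next step.

Their experiments expose the difficulty. Ranking by pairwise comparison (RPC) fits and calibrates one classifier per pair, and it is usually well calibrated. Its probabilities, however, need not be the marginals of any distribution over rankings. Once they are converted into a Plackett–Luce (PL) model, the calibration is lost. One would like a better conversion, whose output is *coherent* (a distribution over rankings), *calibrated*, and *as accurate* as its input.

This seems a modest request. It does not ask for the true conditional probabilities. A constant model is already coherent and calibrated, and pairwise miscalibration can be detected with histograms. We show that it is nevertheless as hard as combinatorial optimization over the outcomes, and we determine what can still be achieved (Table 1).

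| Requirement, for fixed $k$ | Cost of recalibration | Result |
|---|---|---|
| Rankwise top-k | polynomial in $m$ and $1/\varepsilon$ | Corollary 4.2 |
| Sub-k, average over subsets | $2^{\tilde\Theta(1/\varepsilon)}\mathrm{poly}(m)$ | Theorem 4.4 |
| Sub-k, every subset | superpolynomial at constant error | Theorem 4.3 |

*Table 1: The cost of calibrating a ranking model without losing accuracy. The lower bounds use the assumptions stated in Section 4.*

**Contribution.** We prove three results.

1. **A characterization.** For any structured outcome space, recalibration and MAP inference are equivalent for polynomial-size circuits. The main step turns an arbitrary recalibration method into an exact optimizer.
2. **An impossibility theorem for rankings.** On some tasks, any two of coherence, calibration and accuracy are easy to obtain, but efficient coherent calibration forces almost chance-level accuracy. This holds however the model is trained.
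3. **A nearly optimal method.** We give a recalibration algorithm for the average sub-k error, and a lower bound that matches its exponent up to logarithmic factors.

## 2 Related Work

**Probabilistic Calibration.** Histogram binning (Zadrozny & Elkan, 2001) recalibrates binary classifiers, and iterative correction extends this to many conditions at once (Hébert-Johnson et al., 2018). Known computational barriers concern *detecting* or *measuring* miscalibration (Gopalan et al., 2024; Qiao, 2026). In our setting, detection is easy and repair is hard.

**Calibration of Structured Predictions.** Kuleshov & Liang (2015) recalibrate probabilities of events without requiring a joint distribution. Farina & Perdomo (2026) construct calibrated generative models, given an optimization oracle for the set of feasible moments. That such an oracle suffices for recalibration is thus in line with earlier work. We show that it is also necessary.

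**Calibration of Preferences.** The closest work is by Halpern et al. (2025). They show that finding an ensemble of rankings with exactly prescribed pairwise probabilities is NP-hard, and that $O(1/\varepsilon)$ rankings suffice for squared error $\varepsilon$. Prescribed marginals are also studied by Roughgarden & Kearns (2013), who reduce such problems to MAP inference, and by Crognaletti et al. (2026), who prove hardness at constant accuracy. These results do not settle recalibration. A recalibration method sees sampled rankings and may choose its own target probabilities. With a single context, for example, it can return the empirical distribution.

**Hardness of Sampling.** Risteski & Vuong (2026) use signatures to build Ising models that an efficient learner can only memorize or misrepresent. Our ranking construction shares the idea of placing a certificate inside the outcome. Here the certificate has to be enforced by approximate pairwise frequencies alone. Other tools are credited where they are used.

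## 3 Probabilistic Label Ranking

We describe rankings as a special case of structured outcomes, since the first theorem holds in that generality.

**Notation.** Let $\mathcal Y$ be a finite outcome set with $D$ *views*, each a function from $\mathcal Y$ to a set of $K\ge2$ values. Let $\phi_b(y)$ be the one-hot encoding of view $b$, and let $\phi(y)\in\{0,1\}^d$, $d=DK$, be their concatenation. We use the inner product
$$\langle u,v\rangle=\frac1D\sum_{b=1}^D u_b\cdot v_b$$
and its norm $\|\cdot\|$. Let $\Delta$ be the set of vectors whose blocks are probability vectors. Points of $\Delta$ have norm at most $1$ and squared distances at most $2$.

**Views of a Ranking.** Let $\mathcal Y=\mathcal S_{\mathcal I}$ be the rankings of a set $\mathcal I$ of $m$ items. The *sub-k views* are the restrictions to subsets $\mathcal B\subseteq\mathcal I$ of size $k$, so $K=k!$. The *top-k views* indicate, for each ordered $k$-tuple, whether the ranking begins with it, so $K=2$.

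**Models.** A *marginal predictor* is a map $f:\mathcal X\to\Delta$. RPC is an example. A *model* is a map $h:\mathcal X\to\mathbb P(\mathcal Y)$, and it is evaluated through its marginals $\bar h(x)=\mathbb E_{y\sim h(x)}\phi(y)$. A PL model repeatedly draws the next item with probability proportional to a weight $\theta_i(x)$, so $i\succ j$ has probability $\theta_i/(\theta_i+\theta_j)$. An *ensemble* of size $N$ is the uniform distribution on a list of $N$ outcomes.

A *sampler* for $h$ is a Boolean circuit that uses $x$ and random bits to draw from $h(x)$. In our own constructions, probabilities and square roots are computed to polynomially many bits. The exponentially small errors fit within the slack of the estimates, and we suppress them.

**Evaluation Metrics.** Given a random pair $(X,Y)$, let $e_b(X)=\mathbb E[\phi_b(Y)\mid f_b(X)]-f_b(X)$. The Brier score, the average squared calibration error and the worst-view expected calibration error are
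$$\mathrm{Br}(f)=\mathbb E\|\phi(Y)-f(X)\|^2,\qquad \mathrm{Cal}(f)=\mathbb E\|e(X)\|^2,\qquad \mathrm{ECE}_{\max}(f)=\max_b\tfrac12\mathbb E|e_b(X)|_1 .$$
Cauchy–Schwarz gives $\mathrm{ECE}_{\max}^2\le d\cdot\mathrm{Cal}$. For the two kinds of ranking views, $\mathrm{Cal}=0$ means sub-k calibration and rankwise top-k calibration in the sense of Thies et al. (2026).

## 4 Recalibration in ProLR

We first characterize when recalibration is tractable and then turn to the quantitative picture for rankings. Proofs are deferred to Appendix A.

**Recalibration of Structured Outcomes.** An *outcome family* is a sequence of nonempty sets $\mathcal Y_n$ of $\mathrm{poly}(n)$-bit strings, with $\mathrm{poly}(n)$ views and fixed $K$. Membership in $\mathcal Y_n$ and the map $\phi$ must be computable in polynomial time.

**Definition 1.** The family is *recalibrable* if the following holds for all $n$, $N$ and $\varepsilon$. For every joint distribution of an ensemble $H\in\mathcal Y_n^N$ and an outcome $Y$, there is a model $g$ with input $H$ and a sampler of size $\mathrm{poly}(n,N,1/\varepsilon)$ such that
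$$\mathrm{Cal}(g)\le\varepsilon\qquad\text{and}\qquad \mathrm{Br}(g)\le \mathrm{Br}(H)+\varepsilon .$$

In words, $H$ is the forecast of a base model, and $g$ corrects it. Any model that can be sampled supplies such a forecast, at a cost of at most $1/N$ in Brier score.

**Definition 2.** The family has *tractable MAP inference* if circuits of size $\mathrm{poly}(n,W)$ map every $w\in\{-W,\dots,W\}^d$ to a maximizer of $\langle w,\phi(y)\rangle$ over $\mathcal Y_n$.

**Theorem 4.1.** *An outcome family is recalibrable if and only if it has tractable MAP inference.*

The surprising direction is "only if", since recalibration is not required to improve accuracy at all. The reason is as follows. The residual of a calibrated model is orthogonal to its own forecast and to constants. Mixing in a little of a fixed distribution therefore costs nothing to first order. Tilting that distribution towards $w$ then gives a first-order gain, unless the model is already nearly optimal for $w$. Alternating recalibration with this step solves the optimization problem.

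**Corollary 4.2.** *For fixed $k$, rankings are recalibrable for the top-k views. For $k\ge2$, they are recalibrable for the sub-k views if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Other cases are decided in the same way. For example, the events "item $i$ has position $j$" are recalibrable, because their MAP problem is the assignment problem.

**Calibration on Every Pair.** Corollary 4.2 leaves room for a method that gives up some accuracy or tolerates a constant error. The next theorem excludes this. Let $S(n)$ be the size of the smallest circuit deciding 3SAT on $n$-bit inputs. For the sub-2 views, predicting $1/2$ on every pair has Brier score $1/2$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1)$ and all sufficiently large $n$, there is a label ranking task with $n$-bit contexts and $m\in[n,\,n\log^Cn]$ items such that, for the sub-2 views:*

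*(i) a PL model $h$ of polynomial size has $\mathrm{Br}\le\gamma$;*

*(ii) an RPC predictor of polynomial size has $\mathrm{Br}\le\gamma$ and $\mathrm{Cal}=0$;*

*(iii) a constant model supported on at most $m^2$ rankings has $\mathrm{Cal}=0$;*

*(iv) every model $g$ with a sampler of size at most $S(n)/n^2-n^C$ satisfies*
$$\mathrm{Br}(g)\ \ge\ \frac12-\gamma-C\min\Big\{\mathrm{ECE}_{\max}(g),\ \sqrt{m\,\mathrm{Cal}(g)/\gamma}\Big\}.$$

If NP ⊄ P/poly, then (iv) applies to every polynomial-size family of models, for infinitely many $n$. The model may read the whole context and may be trained with unlimited data and time. The proof uses only that the *mean* forecast for each pair is close to that pair's frequency. It therefore covers binned ECE as well. The end of Appendix A.2 transfers the impossibility of recalibration to every fixed $k\ge2$.

The idea is that the true ranking carries a proof that its own coarse order encodes a satisfiable formula. Each check of this proof is an affine function of pairwise comparisons. A calibrated model passes the checks about as often as the data do. If it also tracks the context, it has to produce proofs of satisfiability.

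**Calibration on Average.** Empirical studies usually average the calibration error over sub-rankings. For such an average, recalibration becomes possible at every fixed accuracy. The *non-uniform exponential time hypothesis* (ETH) states that, for some $c>0$, 3SAT with $v$ variables and $O(v)$ clauses has no circuits of size $O(2^{cv})$ (cf. Impagliazzo et al., 2001).

**Theorem 4.4.** *Fix $k\ge2$ and consider the sub-k views.*

*(i) Given a marginal predictor $f$, $\varepsilon\in(0,1/2)$ and $O_k(\varepsilon^{-k!-2})$ independent examples, an algorithm returns with probability at least $0.9$ a model $g$ with*
$$\mathrm{Cal}(g)\le\varepsilon\qquad\text{and}\qquad\mathrm{Br}(g)\le\mathrm{Br}(f)+\varepsilon .$$
*The forecast $g(x)$ is an ensemble of $O(1/\varepsilon)$ rankings and depends only on $f(x)$. Training and prediction take time $2^{O_k(\varepsilon^{-1}\log^2(1/\varepsilon))}m^{O(k)}$.*

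*(ii) Under non-uniform ETH, there is an absolute constant $C'$ such that these two guarantees cannot always be met by samplers of size $2^{\varepsilon^{-1}/\log^{C'}(1/\varepsilon)}m^{O(1)}$, even when $f$ comes from a PL model.*

The predictor $f$ need not be coherent, so (i) converts RPC into a calibrated ranking distribution. It also shows that the barrier in Theorem 4.3 is purely computational. Taking $\varepsilon=\alpha^2/d$ gives $\mathrm{ECE}_{\max}\le\alpha$ from $\mathrm{poly}(m,1/\alpha)$ examples, if time is unlimited.

## 5 Discussion, Conclusion and Future Work

**Practical Considerations.** If only pairwise probabilities are needed, calibrating them separately avoids the barrier. If a joint distribution is needed, efficient distribution-free guarantees are available for top-k events, for positions, and for a fixed average sub-k error. Our hard tasks are artificial and have many items, so they do not explain the miscalibration seen on any particular benchmark. The algorithm has not been tested empirically.

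**Conclusion.** Calibrating a structured model while keeping its Brier score is equivalent to optimizing over its outcomes. For rankings, efficient calibration on every pair can cost essentially all predictive power. Calibration on average costs time exponential in $1/\varepsilon$.

**Future Work.** The logarithmic gap in Theorem 4.4 and the optimal sample size remain open. It would also be useful to identify conditions on real preference data under which every pair can be calibrated efficiently.

## Appendix A: Proofs

Appendix A.1 constructs the algorithms, and Appendix A.2 proves the converses.

### A.1 Recalibration Results

A *$\delta$-oracle* is a deterministic map that sends each $w\in\mathbb R^d$ to an outcome $y$ with
$$\langle w,\phi(y)\rangle\ge\max_{y'}\langle w,\phi(y')\rangle-\delta\|w\|.$$

**Rounding.** Bounded integer weights suffice to build an oracle. Scale $w\ne0$ so that its largest absolute entry is $W=\lceil\sqrt D/\delta\rceil$, and round each entry to the nearest integer to obtain $w'$. Then $\delta\|w\|\ge1$, every score changes by at most $1/2$, and $\|w'\|\le2\|w\|$. An outcome within $\delta'\|w'\|$ of optimal for $w'$ is therefore within $(\delta+2\delta')\|w\|$ of optimal for $w$.

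The first lemma is a version of the infeasible projections of Kakade et al. (2009) and Garber (2017).

**Lemma A.1.** *Let $0<\delta\le1$ and $N=\lceil4/\delta^2\rceil$. Given $z\in\mathbb R^d$, $O(\delta^{-4})$ calls to a $\delta$-oracle yield a vector $z'$ and an ensemble of size $N$ with marginals $q$ such that $\|z'-q\|\le3\delta$ and $\|z'-\phi(y)\|\le\|z-\phi(y)\|$ for all $y$.*

*Proof.* First project $z$ onto the unit ball. This increases no distance to any $\phi(y)$, and all these distances are now at most $2$.

Set $u_0=0$. For $i=1,\dots,N$, call the oracle on $u_{i-1}$ to get $y_i$, and distinguish two cases.

Suppose $\langle u_{i-1},z-\phi(y_i)\rangle>2\delta\|u_{i-1}\|$. Then $\langle u_{i-1},z-\phi(y)\rangle>\delta\|u_{i-1}\|$ for every $y$. Replace $z$ by $z-\delta u_{i-1}/\|u_{i-1}\|$ and restart at $i=1$. Every squared distance $\|z-\phi(y)\|^2$ drops by at least $\delta^2$, so there are at most $4/\delta^2$ restarts.

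Otherwise, set $u_i=u_{i-1}+z-\phi(y_i)$. Then $\|u_i\|^2\le(\|u_{i-1}\|+2\delta)^2+4$, and induction gives $\|u_i\|\le2\delta i+2\sqrt i$.

After a complete pass, return the current $z$ and the list $y_1,\dots,y_N$. They satisfy $\|z-q\|=\|u_N\|/N\le3\delta$. ∎

**Theorem A.2.** *Let $\varepsilon\in(0,1/2)$ and $\delta=\sqrt\varepsilon/5$. Given a marginal predictor $f$, a $\delta$-oracle and $O_K(\varepsilon^{-K-2})$ examples, one obtains with probability at least $0.95$ a model $g$ with $\mathrm{Cal}(g)\le\varepsilon$ and $\mathrm{Br}(g)\le\mathrm{Br}(f)+\varepsilon$. Its forecast is an ensemble of size $O(1/\varepsilon)$ depending only on $f(x)$. For fixed $K$, training and prediction use $\mathrm{poly}(d,1/\varepsilon)$ operations and oracle calls.*

*Proof.* We maintain a vector $z(x)$ and an ensemble $g(x)$ with $\|z(x)-\bar g(x)\|\le3\delta$. Initially they are obtained by applying Lemma A.1 to $f(x)$. Each round has three steps.

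1. On $s$ fresh examples, estimate $f^*_b=\mathbb E[\phi_b(Y)\mid\bar g_b(X)]$ by the empirical mean for each value of $\bar g_b$. For an unseen value, use the value itself. Call the resulting predictor $\hat f$.
2. On further fresh examples, estimate the gain $G=\mathrm{Br}(g)-\mathrm{Br}(f')$ for both $f'\in\{f,\hat f\}$.
3. If one estimate is at least $21\delta^2$, update $(z,g)$ by applying Lemma A.1 to $z+(f'-\bar g)/2$ for that $f'$. Otherwise return $g$.

A prediction on a new context replays these updates.

Assume for now that the gains are estimated within $\delta^2$ and that $\mathbb E\|\hat f-f^*\|^2\le\delta^2$ in each round. Put $u=f'-\bar g$, so that $G=2\mathbb E\langle u,\phi(Y)-\bar g\rangle-\mathbb E\|u\|^2$. An update has $G\ge20\delta^2$. It decreases the potential $\mathbb E\|\phi(Y)-z(X)\|^2$ by at least
$$\mathbb E\Big[\langle u,\phi(Y)-z\rangle-\tfrac14\|u\|^2\Big]\ \ge\ \frac G2+\mathbb E\Big[\tfrac14\|u\|^2-3\delta\|u\|\Big]\ \ge\ \frac G2-9\delta^2\ \ge\ \delta^2 .$$
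The potential starts at a value of at most $2$, so the algorithm stops within $T=\lfloor2/\delta^2\rfloor+1$ rounds. Both gains are then at most $22\delta^2$. For $f'=f$, this is the Brier guarantee. For $f'=\hat f$, orthogonality of conditional expectation gives
$$\mathrm{Br}(g)-\mathrm{Br}(\hat f)=\mathrm{Cal}(g)-\mathbb E\|\hat f-f^*\|^2,$$
so $\mathrm{Cal}(g)\le23\delta^2\le\varepsilon$.

It remains to justify the assumptions for $T$ rounds. Each $\bar g_b$ takes at most $(N+1)^{K-1}$ values. A value of probability $p$ is seen $J\sim\mathrm{Bin}(s,p)$ times. Given $J$, its expected squared estimation error is at most $2/(J+1)$, and $\mathbb E[1/(J+1)]\le1/((s+1)p)$. Hence $\mathbb E\|\hat f-f^*\|^2$ has mean at most $2(N+1)^{K-1}/(s+1)$ over the sample.

By Markov's inequality, $s=O_K(\varepsilon^{-K-1})$ makes Step 1 fail with probability at most $1/(40T)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\varepsilon))$ examples do the same for Step 2. A union bound over the rounds completes the proof. ∎

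*Proof of Theorem 4.1 ("if").* By rounding, tractable MAP inference gives a $\delta$-oracle of polynomial size. Apply Theorem A.2 with $f$ equal to the marginals of $H$, and hard-wire the tables of a successful run. ∎

For rankings, we build an oracle by the exhaustive sampling method of Arora et al. (1999), which Arora et al. (2002) applied to ordering problems. We need the error to scale with $\|w\|$ and the exponent to be nearly quadratic in $1/\delta$, so we give a full proof.

**Lemma A.3.** *For the sub-k views and $\delta\le1/2$, a random construction yields with probability at least $0.95$ a $\delta$-oracle running in time $2^{O_k(\delta^{-2}\log^2(1/\delta))}m^{O(k)}$.*

*Proof.* Fix $w$ and let $\mathrm{OPT}$ be its optimal score. Consider label distributions $\mu=(\mu_j)_{j\in\mathcal I}$ on $[L]$. Draw the labels independently, sort the items by label, and break ties uniformly at random. Let $\mathrm{val}(\mu)$ be the expected score.

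Cut an optimal ranking into at most $L$ consecutive blocks of size at most $\lceil m/L\rceil$, and let $a^*$ be the resulting labelling. Two distinct random items share a block with probability at most $1/L$. Only subsets containing such a pair can change their score, so Cauchy–Schwarz gives
$$\mathrm{val}(a^*)\ge\mathrm{OPT}-2k\|w\|/\sqrt L. \tag{1}$$

Let $p\ge k!/k^k$ be the probability that $k$ independent uniform items are distinct. For $\mathbf i\in\mathcal I^k$ and $\mathbf a\in[L]^k$, set $F(\mathbf i,\mathbf a)=0$ if $\mathbf i$ has a repetition. Otherwise let $F(\mathbf i,\mathbf a)$ be $1/p$ times the expected weight of the sub-ranking of $\mathbf i$ induced by the labels $\mathbf a$. Then $\mathbb E_{\mathbf i}\max_{\mathbf a}F^2\le\|w\|^2/p$.

For a function $u$ on $\mathcal I^r\times[L]^r$, write $|u|=\mathbb E_{\mathbf i}\max_{\mathbf a}|u(\mathbf i,\mathbf a)|$. Let $T_\mu$ average out the last item $j$ uniformly and its label according to $\mu_j$. This operator is linear in $\mu$ and does not increase $|\cdot|$. Also, $\mathrm{val}(\mu)=T_\mu^kF$.

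Put $F_r=T_{a^*}^{k-r}F$. Draw $s$ independent uniform tuples from $\mathcal I^k$. Estimate $F_r$ by $\hat F_r$, the average of $F$ with its last $k-r$ items taken from each sampled tuple and labelled by $a^*$. In particular, $\hat F_k=F$. For each fixed $\mathbf i\in\mathcal I^r$, apply symmetrization and Massart's finite class lemma to the at most $L^k$ label vectors. Averaging over $\mathbf i$ with Jensen's inequality shows that $\eta=\sum_{r<k}|\hat F_r-F_r|$ satisfies
$$\mathbb E\eta\le2k\|w\|\sqrt{\frac{2\log(2L^k)}{ps}} . \tag{2}$$

The algorithm tries all of the at most $L^{ks}$ labellings of the sampled items. For each, it forms the functions $\hat F_r$ and maximizes
$$Q(\mu)=\hat F_0-\sum_{r<k}\big|T_\mu\hat F_{r+1}-\hat F_r\big|$$
by a linear program of size $(mL)^{O(k)}$. For every guess, the identity
$$T_\mu^kF-\hat F_0=\sum_{r<k}T_\mu^r\big(T_\mu\hat F_{r+1}-\hat F_r\big)$$
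gives $\mathrm{val}(\mu)\ge Q(\mu)$. For the correct guess, $Q(a^*)\ge\mathrm{val}(a^*)-3\eta$. Take the $\mu$ of largest value found. The method of conditional expectations, applied to the labels and then to the ties, gives a ranking with score at least $\mathrm{val}(\mu)$.

Choose $L=O_k(\delta^{-2})$ and $s=O_k(\delta^{-2}\log(1/\delta))$. By (1), (2) and Markov's inequality, the error is at most $\delta\|w\|/3$ with probability at least $1/2$.

Finally, let $W=\lceil3\sqrt D/\delta\rceil$. Draw $O(d\log W)$ independent samples once, run the procedure with each, and return the best ranking. By a union bound, this succeeds simultaneously for all $w\in\{-W,\dots,W\}^d$ with probability at least $0.95$. Rounding extends it to a $\delta$-oracle. ∎

*Proof of Theorem 4.4 (i).* Combine Theorem A.2 and Lemma A.3, with $K=k!$. ∎

### A.2 Hardness Results

*Proof of Theorem 4.1 ("only if").* Fix $n$ and $W$, and divide all weight vectors by $KW$. Then $\|w\|\le1$, and a non-optimal outcome loses at least $2\alpha$ in score, where $\alpha=1/(2dW)$. Set
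$$\kappa=\frac{\alpha}{4d},\qquad\eta=\frac{\alpha^2}{32d^2},\qquad\varepsilon=\eta^2,\qquad N=\lceil2/\eta^2\rceil .$$

**Step 1: a distribution tilted towards $w$.** Choose a basis $v_1,\dots,v_r\in\phi(\mathcal Y)$ of the span of $\phi(\mathcal Y)$ with maximal volume. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, the coefficients of every $\phi(y)$ in this basis lie in $[-1,1]$. They sum to one, because every block does.

Let $c$ be the mean of the $v_i$, and define $At=\sum_it_i(v_i-c)$ for $t\in\mathbb R^r$. Any difference $\xi$ of two points of $\mathrm{conv}\,\phi(\mathcal Y)$ is then of the form $Au$ with $|u|_2\le2d$.

Let $t=t(w)$ minimize $\|w-At\|^2+\kappa^2|t|_2^2$. This is a fixed rational linear function of $w$ of polynomial bit size. Comparison with $t=0$ gives $\kappa|t|_2\le1$, and the normal equations read
$$\langle w-At,Au\rangle=\kappa^2\,t\cdot u\qquad\text{for all }u .$$
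The all-ones vector $u$ has $Au=0$, so $\sum_it_i=0$. The numbers $(1+\kappa t_i)/r$ therefore define a distribution $s(w)$ on the $r$ hard-wired outcomes. Its marginals are $\bar s(w)=c+(\kappa/r)At$. For every difference $\xi$ as above, the normal equations give $|\langle w-At,\xi\rangle|\le2d\kappa=\alpha/2$. Hence
$$\langle\bar s(w)-c,\xi\rangle\ge\frac\kappa r\Big(\langle w,\xi\rangle-\frac\alpha2\Big). \tag{3}$$

**Step 2: progress.** Let $w$ have any distribution on the weight vectors, and let $Y$ be a fixed maximizer for $w$. Suppose a randomized circuit computes an ensemble $H$ of size $N$ from $w$. Initially $H$ is constant. Apply Definition 1 to $(H,Y)$ to obtain $g$, and put $q=\bar g(H)$ and $\xi=\phi(Y)-q$.

If $\mathbb E\langle w,\xi\rangle\le\alpha$, stop. By Markov's inequality, a draw from $g(H)$ is optimal with probability at least $1/2$.

Otherwise, (3) gives $\mathbb E\langle\bar s(w)-c,\xi\rangle\ge\kappa\alpha/(2d)=4\eta$. The block $c_b-q_b$ is a function of $q_b$. Conditioning on $q_b$ in each block and applying Cauchy–Schwarz gives
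$$|\mathbb E\langle c-q,\xi\rangle|\le\sqrt{2\,\mathrm{Cal}(g)}\le2\eta .$$
Thus $\mathbb E\langle\bar s(w)-q,\xi\rangle\ge2\eta$. Let $H'$ consist of $N$ independent draws from $(1-\eta)g(H)+\eta s(w)$. Then
$$\begin{aligned}\mathrm{Br}(H')&\le\mathbb E\|\xi-\eta(\bar s(w)-q)\|^2+1/N\\&\le\mathrm{Br}(g)-4\eta^2+2\eta^2+\eta^2/2\\&\le\mathrm{Br}(H)-\eta^2/2 .\end{aligned}$$
Replace $H$ by $H'$ and repeat. There are at most $4/\eta^2$ replacements. Each appends $N$ copies of samplers that read only the current list and $w$. Their sizes do not depend on the round, so the final circuit has size $\mathrm{poly}(n,W)$.

**Step 3: all inputs.** Apply Step 2 to the uniform distribution on the weight vectors not yet solved. Fixing the random bits gives a circuit that solves at least half of them. After $O(d\log(2W+1))$ repetitions, none remain. Run all these circuits and return the best valid outcome. ∎

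*Proof of Corollary 4.2.* For the top-k views, MAP inference enumerates at most $m^k$ prefixes. For the sub-k views, it is an NP optimization problem, so it is tractable if NP ⊆ P/poly. It is also NP-hard. Given a digraph, let the weight of a sub-ranking be the number of arcs among its items that point forward. The score of a ranking is then proportional to its number of forward arcs, and a maximizer solves minimum feedback arc set. Now apply Theorem 4.1. ∎

The next proof uses the quasi-linear assignment testers of Dinur (2007), which build on Ben-Sasson & Sudan (2008); see also Goldreich & Meir (2007). We state the result after the standard conversion of constant-size constraints into clauses. Distances are relative Hamming distances.

**Theorem A.4** (Dinur, 2007). *There is a constant $c_0>0$ with the following property. For every satisfiable circuit $\Phi$ of size $s$, there is a 3-CNF formula $\Psi$ with at most $s\,\mathrm{polylog}\,s$ clauses, on the inputs of $\Phi$ and auxiliary variables, such that:*

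- *every input accepted by $\Phi$ extends to a satisfying assignment of $\Psi$;*
- *every extension of an input at distance $\nu$ from the accepted set violates at least a $c_0\nu$ fraction of the clauses.*

*Proof of Theorem 4.3.* Let $L=2^\lambda$ lie in $[14/\gamma,28/\gamma)$, and identify $\{0,\dots,L-1\}$ with $\mathbb F_2^\lambda$. Let $\mathcal A\subseteq\{0,1\}^n$ be the set of encodings of satisfiable 3-CNF formulas, with padding allowed.

**Step 1: a code and its tester.** Let $\ell=L^2(n+L)$. There are binary $\lambda\times n$ Toeplitz matrices $G_1,\dots,G_\ell$ such that, for each $x\neq0$ and uniform $t$, the vector $G_tx$ is within total variation $1/L$ of uniform. Indeed, a random Toeplitz matrix maps each $x\ne0$ to a uniform vector. Hoeffding's inequality and a union bound over $x$ and the $2^L$ subsets bound the failure probability by $2^{n+L}e^{-2\ell/L^2}<1$.

For $u=(t,c)\in U=[\ell]\times\mathbb F_2^\lambda$, define the label $a_u(x)=G_tx+c$. For uniform $u$:

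- the label $a_u(x)$ is exactly uniform;
- if $x\ne x'$, the pair $(a_u(x),a_u(x'))$ is within total variation $1/L$ of uniform.

Let $\beta_{u,j}(x)=\mathbb 1[a_u(x)\ge j]$ for $j\in[L]$. Let the circuit $\Phi(\beta,x,\omega)$ check that $\beta=\beta(x)$ and that $\omega\in\{0,1\}^n$ satisfies the formula $x$. Fast polynomial multiplication handles the Toeplitz products, and sorting networks handle the evaluation of $x$. Hence $\Phi$ has size $O_L(n\,\mathrm{polylog}\,n)$.

Let $\Psi$ be given by Theorem A.4, with $M$ clauses of three literals each. By repeating the formula, assume $M\ge|U|L$. The bits $\beta$ form at least a third of the input of $\Phi$. With $C_0=\lceil3/c_0\rceil$, we obtain:

$(\ast)$ If an assignment violates a $\nu$ fraction of the clauses, then its $\beta$-part is within distance $C_0\nu$ of $\beta(x')$ for some $x'\in\mathcal A$.

**Step 2: items and rankings.** There are $L$ *anchor* items $o_1,\dots,o_L$. There is a *cluster* of items for each $u\in U$, and one for each variable of $\Psi$ outside $\beta$. The variable $\beta_{u,j}$ is attached to cluster $u$ and anchor $o_j$. Every other variable is attached to its own cluster and to $o_1$.

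Each occurrence of a variable in a clause contributes one *private* member to its cluster. Each cluster $u\in U$ also has $\lceil10LM/|U|\rceil$ *bulk* members. Finally, each clause has six items $s_r,z_r$, for $r\in\mathbb Z_3$.

There are $L+9M\le10M$ non-bulk items, so they form at most a $1/L$ fraction of all items. Also $m=\Theta(LM)$, which lies in the claimed range for large $n$. For a bulk item $i$ in cluster $u$, write $a_i=a_u$.

For $x\in\mathcal A$, fix a satisfying assignment of $\Psi$ with $\beta$-part $\beta(x)$, and define a ranking $\pi_x$ as follows. Order the anchors as $o_1\succ\dots\succ o_L$. Place cluster $u$ after exactly $a_u(x)$ anchors. Place each other cluster after zero anchors or one anchor, according to the value of its variable. Each cluster has an internal order that does not depend on $x$.

A variable is now true exactly when its anchor precedes its cluster. Literal $r$ of a clause is thus a comparison $p_r\succ p_r'$ between its private member and its anchor, oriented according to its sign. For each clause, pick a true literal $r$. Put
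$$s_r\succ z_r\succ s_{r+2}\succ s_{r+1}$$
above all anchors and clusters. For $r'\ne r$, insert $z_{r'}$ directly after $p'_{r'}$.

**Step 3: affine checks.** Write $y_{ij}=\mathbb 1[i\succ j]$. The check $(i,j)$ holds if $i\succ j$. The check $(i,j,l)$ holds if the three items appear in a cyclic shift of $i\succ j\succ l$; this is the cyclic ordering constraint studied by Galil & Megiddo (1977). On every ranking, the failure indicators of these checks are
$$1-y_{ij}\qquad\text{and}\qquad2-y_{ij}-y_{jl}-y_{li} .$$

A clause has nine checks, namely
$$(s_{r+1},s_r,z_r),\qquad(s_{r+1},p_r'),\qquad(p_r,p_r',z_r)\qquad\text{for }r\in\mathbb Z_3 .$$
They all hold in $\pi_x$ by construction. Conversely, suppose they hold in some ranking. Some $r$ has $s_r\succ s_{r+1}$. The first check then forces $z_r\succ s_{r+1}$, the second gives $z_r\succ p_r'$, and the third forces $p_r\succ p_r'$. So one literal is true when read at its private member.

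The *tie* of two members $i,i'$ of a cluster at an anchor $o$ consists of the checks $(i,i')$ and $(i,i',o)$, where $i$ comes first in the internal order. It is empty if $i=i'$. Every tie holds in $\pi_x$. In any ranking, it forces $i$ and $i'$ onto the same side of $o$.

Choose a uniformly random *reference* member in each cluster, and consider two tests.

- Test 1 picks a uniform clause. It runs the nine checks and ties each of the three private members to its reference at the relevant anchor.
- Test 2 picks a uniform bulk item and a uniform anchor. It ties the item to its reference at that anchor.

Let $V_1(\pi)$ and $V_2(\pi)$ be the expected numbers of failed checks, and put $V=16(C_0V_1+V_2)$. Then
$$V(\pi)=v_0+\sum_{i<j}v_{ij}y_{ij},\qquad V(\pi_x)=0,\qquad\sum_{i<j}|v_{ij}|=O(1),\qquad\max_{i<j}|v_{ij}|=O(L/m), \tag{4}$$
with absolute constants. The bound on the sum holds because a test has at most 15 checks.

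For the last bound, note that every pair in a check includes an item that is not an anchor. Such an item enters Test 1 through its own clause with probability at most $1/M$. If its cluster has $R$ members, it enters as the reference with probability at most $(1/R)(R/M)$. The same argument applies to Test 2. Hence $|v_{ij}|=O(1/M)=O(L/m)$.

**Step 4: soundness.** Let $\sigma_{ij}(\pi)$ be $1$ if $i\succ j$, $-1$ if $j\succ i$, and $0$ if $i=j$. For independent uniform bulk items $i,j$, define
$$\chi_{ij}(x)=\operatorname{sgn}(a_j(x)-a_i(x)),\qquad\tau_x(\pi)=\mathbb E_{i,j}\,\sigma_{ij}(\pi)\chi_{ij}(x).$$
We claim that
$$\tau_x(\pi)-V(\pi)\le8/L\qquad\text{for all }x\notin\mathcal A\text{ and all rankings }\pi. \tag{5}$$

Fix the references, and let $\nu_1,\nu_2$ be the conditional expected numbers of failures in the two tests. Read an assignment of $\Psi$ by comparing the references with the anchors. Each clause it violates makes Test 1 fail a check. By $(\ast)$, its $\beta$-part is within $C_0\nu_1$ of $\beta(x')$ for some $x'\in\mathcal A$. In particular, $x'\ne x$.

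For a bulk item $i$, let $n_i$ be the number of anchors preceding it, and let $\delta_i=|n_i-a_i(x')|$. Since $a_u(x')=\sum_j\beta_{u,j}(x')$, the triangle inequality gives
$$\mathbb E_i\,\delta_i/L\le C_0\nu_1+\nu_2 .$$
If $|a_i(x')-a_j(x')|>2\max(\delta_i,\delta_j)$, then $n_i,n_j$ are strictly ordered as the labels are, so $\sigma_{ij}(\pi)=\chi_{ij}(x')$. The labels are uniform, so this condition fails with probability at most $2\,\mathbb E_i(4\delta_i+1)/L$.

By Step 1, the four labels of $i,j$ under $x,x'$ are within total variation $2/L$ of independent uniform labels. Hence $\mathbb E\,\chi_{ij}(x)\chi_{ij}(x')\le4/L$, and
$$\tau_x(\pi)\le\frac4L+\frac{4\,\mathbb E_i(4\delta_i+1)}L\le\frac8L+16(C_0\nu_1+\nu_2).$$
Averaging over the references proves (5).

**Step 5: the task.** If $S(n)<n^2$, then (iv) is vacuous, and we take $\mathcal A'=\mathcal A$. Otherwise, there is a nonempty $\mathcal A'\subseteq\mathcal A$ such that no circuit of size at most $S(n)/n^2$ both rejects every $x\notin\mathcal A$ and accepts at least a $1/L$ fraction of $\mathcal A'$.

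If there were no such set, we could cover $\mathcal A$ greedily with $Ln$ of these circuits, since $2^n(1-1/L)^{Ln}<1$. Their disjunction would decide 3SAT with size at most $Ln(S(n)/n^2+1)<S(n)$ for large $n$, a contradiction.

Let $X$ be uniform on $\mathcal A'$, and let the true ranking be $\Pi=\pi_X$.

**Step 6: proof of (iv).** Let $g$ be as in (iv), and draw $\Pi'\sim g(X)$. Put $Z=\tau_X(\Pi')-V(\Pi')$, so $Z\le1$.

Suppose $\mathbb EZ\ge9/L$. Then $P(Z>8/L)\ge1/L$. Consider the circuit that runs the sampler on $x$ and accepts if the output is a ranking $\pi$ with $\tau_x(\pi)-V(\pi)>8/L$. This test adds at most $n^C$ gates. By (5), the circuit never accepts outside $\mathcal A$. Fixing its random bits contradicts Step 5. Therefore
$$\mathbb E\,\tau_X(\Pi')\le9/L+\mathbb E\,V(\Pi'). \tag{6}$$

Write $\bar\sigma_{ij}=\mathbb E[\sigma_{ij}(\Pi')\mid X]$. The Brier loss on the pair $\{i,j\}$ is
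$$\tfrac12\big(\sigma_{ij}(\Pi)-\bar\sigma_{ij}\big)^2\ge\tfrac12-\sigma_{ij}(\Pi)\bar\sigma_{ij}.$$
A uniform ordered pair of distinct items is within total variation $2/L$ of two independent bulk items. Passing to the latter changes the mean of the product by at most $4/L$. For bulk items, $\sigma_{ij}(\Pi)=\chi_{ij}(X)$ unless the labels agree. Agreement has probability $1/L$ and gives $\chi_{ij}(X)=0$. With (6),
$$\mathrm{Br}(g)\ge\tfrac12-5/L-\mathbb E\,\tau_X(\Pi')\ge\tfrac12-\gamma-\mathbb E\,V(\Pi').$$

Finally, let $b_{ij}=\mathbb E\,y_{ij}(\Pi')-\mathbb E\,y_{ij}(\Pi)$. Jensen's inequality gives $|b_{ij}|\le\mathrm{ECE}_{\max}(g)$ and $\sum_{i<j}b_{ij}^2\le m^2\,\mathrm{Cal}(g)$. By (4), $\mathbb E\,V(\Pi')=\sum_{i<j}v_{ij}b_{ij}$ and $\sum_{i<j}v_{ij}^2=O(L/m)$. Hence $\mathbb E\,V(\Pi')$ is both $O(\mathrm{ECE}_{\max}(g))$ and $O(\sqrt{Lm\,\mathrm{Cal}(g)})$. This proves (iv).

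**Step 7: proof of (i)–(iii).** Let $h$ have weights $\theta_i(x)=L^{-a_i(x)}$ on bulk items and $1$ on the others. On two bulk items with different labels, its Brier loss is at most $2/L^2$. All other pairs form at most a $3/L$ fraction. Thus $\mathrm{Br}(h)\le2/L^2+6/L\le\gamma$.

Each pairwise forecast of $h$ takes $O(L)$ values. Replacing each value by the corresponding conditional probability gives lookup tables that are exactly calibrated and have no larger Brier score. This proves (ii). Carathéodory's theorem, applied to the mean pairwise marginals of $\Pi$, proves (iii). ∎

*Proof of Theorem 4.4 (ii).* We use subscripts to indicate the size of the views. Marginalizing from a $k$-subset to a pair multiplies squared Euclidean norms by at most $k!/2$ and does not increase $\ell_1$ norms. By Jensen's inequality, every model satisfies
$$\mathrm{Br}_2\le k!\,\mathrm{Br}_k,\qquad\mathrm{Cal}_2\le k!\,\mathrm{Cal}_k,\qquad\mathrm{ECE}_{\max,2}\le\mathrm{ECE}_{\max,k}.$$
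Conversely, the Brier loss on a subset is at most twice the square of the probability assigned to wrong sub-rankings. A union bound over its pairs and Cauchy–Schwarz give $\mathrm{Br}_k\le k^4\,\mathrm{Br}_2$.

Apply Theorem 4.3 with $\gamma=1/(16k^4k!)$. If $\mathrm{Br}_k(g)\le\mathrm{Br}_k(h)+\gamma$, then $\mathrm{Br}_2(g)\le1/8$. If $g$ also meets the size bound in (iv), it follows that
$$\mathrm{ECE}_{\max,k}(g)\ge\frac1{4C}\qquad\text{and}\qquad\mathrm{Cal}_k(g)\ge\frac{c_k}m$$
for a constant $c_k>0$. The first inequality gives the last row of Table 1 for every fixed $k$.

For the second, take $\varepsilon=c_k/(2m)$, which is below $\gamma$ for large $n$. Any model meeting the guarantees of Theorem 4.4 (i) for $f=\bar h$ then needs a sampler of size greater than $S(n)/n^2-n^C$. Formulas with $v$ variables and $O(v)$ clauses have $O(v\log v)$ bits. Non-uniform ETH therefore gives $S(n)\ge2^{\Omega(n/\log n)}$ for infinitely many $n$.

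On the other hand, $n\le m\le n\log^Cn$. With $C'=C+2$, the size allowed in (ii) is $2^{O_k(n/\log^2n)}$, which is too small. ∎
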